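\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\db}{\bar\partial}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf G}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Slow Modes of Random Normal Matrices\\ with Hele-Shaw Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the low spectrum of the Langevin dynamics for the eigenvalues of a large random normal matrix, acting on symmetric functions. We assume that the potential grows quadratically and has constant Laplacian near the droplet, that the droplet is bounded by an analytic Jordan curve, and that the effective potential has no critical point outside the droplet.

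In units where the Ginibre ensemble has spectral gap $1$, the spectrum below $1$ converges, with multiplicities, to those numbers $\sum_k\alpha_k(1-\kappa_k)$, $\alpha_k\in\mathbb N_0$, which lie below $1$. Here $1/\kappa_k$ are the Fredholm eigenvalues of the boundary of the droplet. In particular, a Poincar\'e inequality for symmetric functions holds uniformly in the dimension, and the spectral gap tends to $1-\kappa_1$.
\end{abstract}

\tableofcontents

\section{Introduction}

In 1962, F.~Dyson described the eigenvalues of a Gaussian Hermitian matrix as the equilibrium of a diffusion of repelling particles \cite{Dy}. The eigenvalues of a random normal $n\times n$ matrix with potential $V$ have the distribution
\begin{equation}\label{eq_mu}
\mu_n=Z_n^{-1}e^{-H}\dd z,\qquad H=n\sum_iV(z_i)-\log|\Delta|^2,\qquad \Delta=\prod_{i<j}(z_i-z_j).
\end{equation}
The corresponding diffusion, driven by planar Brownian motions, is
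\begin{equation}\label{eq_sde}
\mathrm dz_i=\frac{\mathrm dB_i}{\sqrt n}-\db V(z_i)\dd t+\frac1n\sum_{j\ne i}\frac{\mathrm dt}{\bar z_i-\bar z_j}.
\end{equation}

For $V(x)=|x|^2-2\Re\sum t_kx^k$, P.~Wiegmann, A.~Zabrodin and their coauthors related \eqref{eq_mu} to the conformal geometry of the droplet, the set filled by the eigenvalues \cite{WZ,KKMWZ}. P.~Elbau and G.~Felder identified this droplet rigorously \cite{EF}. Potentials with constant Laplacian near the droplet are now called Hele-Shaw potentials. R.~Riser proved that for Gaussian potentials the local correlations do not depend on the shape of the droplet, and proposed to reach the other potentials from the Gaussian ones \cite{Ri}. Local universality is by now known for large classes of potentials \cite{AHM1,HW,CW}.

Much less is known about \eqref{eq_sde}, because the Hessian of $H$ is unbounded below. F.~Bolley, D.~Chafa\"i and J.~Fontbona proved a spectral gap for $V=|x|^2$ and fixed $n$ \cite{BCF}. Its dependence on $n$ remained open \cite{CL} until D.~Chafa\"i \cite{Ch} and K.~Suzuki \cite{Su} showed that on symmetric functions it equals $1$. Rotation invariant plurisubharmonic perturbations are also treated in \cite{Ch}. For the different, mean-field scaling of the temperature see \cite{Ro,BM}. The proofs in \cite{Ch,Su} use that holomorphic functions of mean zero are orthogonal to antiholomorphic ones. This already fails when the droplet is an ellipse.

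We consider Hele-Shaw potentials of quadratic growth whose droplet is bounded by an analytic Jordan curve, and whose effective potential has no critical point outside the droplet (Definition \ref{def_V}). Up to scale, every analytic Jordan curve occurs. Let $1>\kappa_1\ge\kappa_2\ge\dots$ be the reciprocals of its Fredholm eigenvalues. We prove that the relaxation rates of symmetric functions which lie below $1$ converge to those numbers
\[
\sum_k\alpha_k(1-\kappa_k),\qquad \alpha_k\in\mathbb N_0,
\]
which lie below $1$. So the spectral gap tends to $1-\kappa_1$. Unlike the local correlations, it depends on the shape of the droplet. We do not treat hard cut-offs, other temperatures, or the spectrum above $1$.

The numbers $1\pm\kappa_k$ are familiar from the linear theory of surface plasmons \cite{MFZ}, and the $\kappa_k$ also enter the partition function of a Coulomb gas on a curve \cite{Jo}. The main task is to show that no other function of the $n$ eigenvalues, however nonlinear or microscopic, relaxes slowly.

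Section \ref{sec_def} contains definitions and known facts. In Section \ref{sec_gauss} we recall the argument of \cite{Ch,Su} and introduce the operator $T$ which measures the failure of orthogonality. In Section \ref{sec_loc} we show that functions of bounded energy live near equilibrium, and Section \ref{sec_proj} gives estimates there. The central step is an exact identity for the gradient of $Th$, which we find in Section \ref{sec_id} by passing to complex matrices. It yields the structure of $T$ for large $n$ in Section \ref{sec_T}. In Section \ref{sec_gap} we obtain a uniform gap by deforming the potential to the pure Gaussian one. The main result is Theorem \ref{th_main} in Section \ref{sec_spec}.

\section{Definitions and Known Facts}\label{sec_def}

We write $x,y$ for points of $\C$ and $z$ for points of $\C^n$. We put $\mathrm dA=\mathrm d^2x/\pi$ and $\partial_i=\partial/\partial z_i$. A dot denotes the real scalar product. Inner products are linear in the first argument. The constants $C,c>0$ do not depend on $n$.

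\subsection{Potential and Droplet}

Let $S$ be a compact set of area $\pi$ bounded by a regular real-analytic Jordan curve. Put $\sigma=1_S\dd A$. For a compactly supported measure $\rho$ let $U_\rho(x)=\int\log|x-y|^2\dd\rho(y)$, and write $U=U_\sigma$.

\begin{defin}\label{def_V}
A real function $V\in C^2(\C)$ is an admissible potential with droplet $S$ if
\begin{enumerate}
\item its second derivatives are bounded and $x\cdot\nabla V(x)\ge c|x|^2-C$,
\item $\partial\db V=1$ in a neighborhood of $S$,
\item the gradient of the effective potential $V-U$ vanishes on $S$ and nowhere else.
\end{enumerate}
A sequence $V_n$ is regular with limit $V$ if the differences $V_n-V$ are supported in a fixed compact set, are harmonic in a fixed neighborhood of $S$ for large $n$, and tend to $0$ in $C^2$. The index $n$ may run through any infinite subset of $\mathbb N$.
\end{defin}

\begin{remark}
The minimum of $V-U$ is attained exactly on $S$, so $\sigma$ is the equilibrium measure. The Gaussian potentials $|x|^2-\Re(tx^2)$, $|t|<1$, are admissible: outside the ellipse, $U-V$ is up to a constant the function $f$ whose derivatives are computed in \cite{Ri}. By Lemma \ref{lem_path} every $S$ occurs. This includes the smooth polynomial curves of \cite{EF}, with a continuation of the potential in place of the cut-off.
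\end{remark}

\subsection{Dirichlet Form}

For a regular sequence let $\mu_n$ and $H$ be given by \eqref{eq_mu} with the potential $V_n$.

\begin{defin}
For symmetric $F\in C_c^\infty(\C^n)$ put
\[
\E(F)=\frac1{2n}\int|\nabla F|^2\dd\mu_n=\|\partial_1F\|^2+\|\db_1F\|^2 .
\]
The closure of $\E$ in $L^2_{\rm sym}(\mu_n)$ defines the self-adjoint operator
\[
L=\frac1n\sum_i\bigl(-2\partial_i\db_i+(\db_iH)\partial_i+(\partial_iH)\db_i\bigr).
\]
We denote its min-max eigenvalues by $0=\lambda_0(n)\le\lambda_1(n)\le\dots$.
\end{defin}

The generator of \eqref{eq_sde} is $-L$. The spectral gap $\lambda_1(n)$ is the best constant in the Poincar\'e inequality $\lambda_1(n)\operatorname{Var}F\le\E(F)$.

\subsection{Fredholm Eigenvalues}

Let $A^2\subset L^2(\sigma)$ be the Bergman space of the interior of $S$. Polynomials are dense in it. Let $\mathcal O(S)$ be the space of functions holomorphic near $S$. We always replace such a function by one in $C_c^\infty(\C)$ which agrees with it near $S$. Put
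\[
\Lambda e(x)=\mathrm{p.v.}\int\frac{\overline{e(y)}}{(x-y)^2}\dd\sigma(y).
\]

\begin{prop}[\cite{BS,Sch}]\label{prop_fred}
$\Lambda$ is a compact antilinear operator on $A^2$ with range in $\mathcal O(S)$. The orthogonal complement of its kernel has an orthonormal basis $(e_k)$ with $\Lambda e_k=\kappa_ke_k$ and $1>\kappa_1\ge\kappa_2\ge\dots>0$. The $\kappa_k$ are the nonzero singular values of the Grunsky matrix of the exterior conformal map of $S$.
\end{prop}

The numbers $1/\kappa_k$ are the Fredholm eigenvalues of $\partial S$. For a disc $\Lambda=0$, and we put $\kappa_1=0$.

\subsection{Three Inequalities}

Let $\mathcal B$ be the orthogonal projection of $L^2(\C^k,e^{-n|z|^2}\dd z)$ onto the entire functions. H\"ormander's inequality \cite{Ho} states that in every dimension $k$
\begin{equation}\label{eq_horm}
\|u-\mathcal Bu\|^2\le\tfrac1n\|\db u\|^2 ,
\end{equation}
where $\db u$ is taken in the sense of distributions.

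The Pauli principle states the following. If $\Psi$ is an antisymmetric $n$-tensor over a Hilbert space, and a linear functional $k$ is applied to its first factor, then
\begin{equation}\label{eq_pauli}
n\|k(\Psi)\|^2\le\|k\|^2\|\Psi\|^2 .
\end{equation}

Finally, let $W$ be real with bounded second derivatives, and let $u$ be entire with $u(x_0)=0$. Cauchy's estimates for $u(y)e^{-n\partial W(x)(y-x)}$ give
\begin{multline}\label{eq_cauchy}
\Bigl(n|u(x)|^2+\frac{|u(x)|^2}{|x-x_0|^2}+|u'(x)-n\partial W(x)u(x)|^2\Bigr)e^{-nW(x)}\\
\le Cn^2\int_{|y-x|<3/\sqrt n}|u|^2e^{-nW}\dd A .
\end{multline}

\section{Pure Gaussian Potential}\label{sec_gauss}

We recall the argument of \cite{Ch,Su} in a form which we can use later.

\begin{defin}\label{def_T}
For a polynomial $P$ let $m$ be a positive multiple of
\[
|\Delta|^2\exp\Bigl(-n\sum_i\bigl(|z_i|^2-2\Re P(z_i)\bigr)\Bigr)\dd z .
\]
Its mass may be infinite. Let $\Pi$ be the orthogonal projection of $L^2_{\rm sym}(m)$ onto the entire functions. For $h$ in its range put $Th=\Pi\bar h$.
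\end{defin}

For planar domains this operator goes back to K.~Friedrichs \cite{Fr}. It is an antilinear contraction with $\ip{Th}g=\ip{Tg}h$. Hence $T^2$ is linear and $\ip{T^2h}h=\|Th\|^2$.

\begin{lemma}
For $f\in L^2_{\rm sym}(m)\cap W^{1,1}_{\rm loc}$ we have
\begin{equation}\label{eq_dbar}
\|f-\Pi f\|\le\|\db_1f\| .
\end{equation}
If $F$ is real and $\|T\Pi F\|\le\kappa\|\Pi F\|$, then
\begin{equation}\label{eq_angle}
2\|F-\Pi F\|^2\ge(1-\kappa)\|F\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq_horm} to $u=f\Delta e^{n\sum P(z_i)}$. The function $\mathcal Bu$ is antisymmetric, hence divisible by $\Delta$. This gives \eqref{eq_dbar}. For $h=\Pi F$ we have $\|h\|^2=\ip F{\Re h}$ and
$\|\Re h\|^2=\frac12(\|h\|^2+\Re\ip{Th}h)\le\frac{1+\kappa}2\|h\|^2$. So $\|h\|^2\le\frac{1+\kappa}2\|F\|^2$.
\end{proof}

\begin{prop}[\cite{Ch,Su}]\label{prop_gin}
If $P$ is constant, $T$ has rank one. For $V=|x|^2$ we have $\lambda_1(n)=1$.
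\end{prop}
\begin{proof}
Under $z\mapsto e^{i\theta}z$, entire functions have nonnegative Fourier modes and $\bar h-\overline{h(0)}$ has negative ones. So $Th=\overline{h(0)}$. For real $F$ of mean zero, \eqref{eq_dbar} and \eqref{eq_angle} with $\kappa=0$ give $\E(F)\ge\|F\|^2$. Equality holds for $F=\Re\sum z_i$.
\end{proof}

\section{Localization of Functions with Bounded Energy}\label{sec_loc}

We fix a regular sequence. All statements are meant for large $n$.

\subsection{Upper Bound for the Density}

\begin{lemma}\label{lem_dens}
There is $b_0$ such that for all bounded integrable $\phi\ge0$ and all $F$ in the form domain
\[
\int\sum_i\phi(z_i)|F|^2\dd\mu_n\le bn\|F\|^2\int\phi\dd A+C_b\|\phi\|_\infty\E(F)
\]
with $b=b_0$. If $\phi$ is supported in $S$, any $b>1$ can be used.
\end{lemma}
\begin{proof}
We may assume that $F$ is smooth. Near $x$ write $V_n=2\Re l_x+q_x$ with $l_x$ holomorphic and $|q_x(y)|\le C|y-x|^2$. For $x\in S$ we take $q_x(y)=|y-x|^2$. Let $D_x$ be the disc of radius $R/\sqrt n$ around $x$, and put
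\[
k_x(u)=\frac n{1-e^{-R^2}}\int_{D_x}u(y)e^{-nl_x(y)-n|y-x|^2}\dd A(y).
\]
This is a radial average of $ue^{-nl_x}$. So the Cauchy--Pompeiu formula gives
\[
|u(x)|e^{-nV_n(x)/2}\le|k_x(u)|+C_R\int_{D_x}\frac{|\db u(y)|e^{-nV_n(y)/2}}{|y-x|}\dd A(y).
\]
On $L^2(e^{-nV_n}\dd A)$ we have $\|k_x\|^2\le C_Rn$, and $\|k_x\|^2=n/(1-e^{-R^2})$ for $x\in S$. Apply the inequality to $u=F\Delta$ as a function of $z_1$. Square it, using $(s+t)^2\le(1+\epsilon)s^2+C_\epsilon t^2$, multiply by $n\phi(z_1)$ and integrate. The first term is bounded by \eqref{eq_pauli}. The second is a convolution with a kernel of $L^1$ norm $O(n^{-1/2})$, so it contributes at most $C\|\phi\|_\infty\|\db_1F\|^2$. Now choose $R$ large and $\epsilon$ small.
\end{proof}

\subsection{Localization}

Let $\rho_z=\frac1n\sum\delta_{z_i}$, and let $d_{\rm BL}$ be the bounded Lipschitz metric on measures. The function
\[
d(z)=\max\bigl\{d_{\rm BL}(\rho_z,\sigma),\ \max_i\dist(z_i,S)\bigr\}
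\]
is symmetric and $1$-Lipschitz on $\C^n$.

\begin{prop}\label{prop_loc}
If $\|F_n\|^2+\E(F_n)\le C$, then $\int_{d>\delta}|F_n|^2\dd\mu_n\to0$ for every $\delta>0$.
\end{prop}
\begin{proof}
We may assume that $F=F_n\in C_c^\infty$ and $\|F\|=1$. Probabilities refer to $|F|^2\mu_n$. Let $\xi$ be a Lipschitz vector field on $\C$ and $X=(\xi(z_i))_i$. For Lipschitz $G$ of compact support, integration by parts gives
\begin{equation}\label{eq_ward}
\Bigl|\int(X\cdot\nabla H-\operatorname{div}X)|G|^2\dd\mu_n\Bigr|\le2\|GX\|\sqrt{2n\E(G)} ,
\end{equation}
where
\[
X\cdot\nabla H=n\sum_i(\xi\cdot\nabla V_n)(z_i)-\sum_{i\ne j}\frac{(\xi(z_i)-\xi(z_j))\cdot(z_i-z_j)}{|z_i-z_j|^2}.
\]

\emph{1. The measure $\rho_z$ tends to $\sigma$ in probability.} The choice $\xi(x)=x$, $G=F$ bounds the expected second moment of $\rho_z$. So the law of $\rho_z$ is tight. Let the random measure $\rho$ be a subsequential limit.

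Let $\Theta$ be a bounded Lipschitz function of finitely many integrals $\int\phi\dd\rho_z$ with $\phi\in C_c^\infty$. Then $G=\Theta F$ has bounded energy. Since $\Theta$ is arbitrary, Lemma \ref{lem_dens} shows that almost surely $\rho\le b_0\dd A$ on $\C$ and $\rho\le\sigma$ on $S$. In particular $\rho$ has no atoms. We can therefore divide \eqref{eq_ward} by $n^2$ and pass to the limit for $\xi\in C_c^\infty$. Almost surely,
\[
\nabla V(x)=2\int\frac{x-y}{|x-y|^2}\dd\rho(y)\qquad\text{on }\supp\rho .
\]
The right side is bounded and continuous, so the support is compact, and the right side equals $\nabla U_\rho$.

The function $\psi=U-U_\rho$ is $C^1$, vanishes at infinity, and is subharmonic in the interior of $S$. On $\supp\rho\setminus S$ we have $\nabla\psi=\nabla(U-V)\ne0$. Hence $\psi$ is harmonic near any maximum point outside $S$, including $\infty$. Since the exterior of $S$ is connected, the maximum of $\psi$ is attained at some point of $S$. The gradient vanishes there. By the maximum principle and Hopf's lemma, $\psi$ is constant on $S$. So $\rho=\sigma$ on $S$, and then everywhere, because both have mass one.

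\emph{2. Put $\ell=n^{1/8}$. With probability tending to one, every disc of radius $1/\ell$ contains at most $Cn/\ell^2$ points.} Fix $0\le\phi\in C_c^\infty$ with $\phi=1$ on $|x|\le2$, and let $B=b_0\int\phi\dd A$. For $a\in\mathbb Z^2$ put
\[
Y_a=\frac{\ell^2}n\sum_i\phi(\ell z_i-a),\qquad \Theta_a=\min\{(Y_a-2B)_+,1\}.
\]
Lemma \ref{lem_dens} for $\Theta_aF$ gives $B\|\Theta_aF\|^2\le C\ell^2n^{-1}\E(\Theta_aF)$. We have $|\nabla\Theta_a|^2\le C\ell^6/n\le C$. At each $z$ at most $C\ell^2$ of the $\Theta_a$ are nonzero, since $\sum_aY_a\le C\ell^2$. Thus $\sum_a\|\Theta_aF\|^2\le C\ell^4/n\to0$, which proves the claim.

\emph{3. There are no outliers.} Put
\[
\eta(x)=\min\{1,(2\dist(x,S)/\delta-1)_+\}^{10},\qquad \xi=\eta\,\frac{\nabla(V-U)}{|\nabla(V-U)|}.
\]
Then $\xi\cdot\nabla(V-U)\ge c\eta$. Since $s^9\le\ell s^{10}+\ell^{-9}$, we also have
\[
\frac{|\xi(x)-\xi(y)|}{|x-y|}\le C(\eta(x)+\eta(y))\min\Bigl\{\ell,\frac1{|x-y|}\Bigr\}+C\ell^{-9}.
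\]
By the first two steps there is a set $\mathcal G$ of probability $1-o(1)$ on which $d_{\rm BL}(\rho_z,\sigma)=o(1)$ and the bound of step 2 holds. Both properties persist on the support of $G=(1-\ell\dist(z,\mathcal G))_+F$, and $G$ has bounded energy. Let $Y=\sum\eta(z_i)\ge|X|^2$.

Split the kernel $x/|x|^2$ into $x/\max\{|x|,\tau\}^2$ and a remainder supported in $|x|\le\tau$. On the support of $G$, the convolution of the first part with $2\rho_z$ is uniformly within $C\tau+o(1)$ of $\nabla U$. By step 2 the remainder contributes at most $C\tau Y+Cn\ell^{-9}$ to $\frac1nX\cdot\nabla H$. Also $\frac1n|\operatorname{div}X|\le C\ell Y/n+C\ell^{-9}$. For small fixed $\tau$ we obtain
\[
\tfrac1n(X\cdot\nabla H-\operatorname{div}X)\ge\tfrac c2Y-o(1).
\]
Now \eqref{eq_ward} shows that $I=\int Y|G|^2\dd\mu_n$ satisfies $I\le o(1)+C\sqrt{I/n}$. So $I\to0$. Since $Y\ge1$ whenever some $z_i$ has distance at least $\delta$ from $S$, the proposition follows.
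\end{proof}

\section{Estimates for the Holomorphic Projection}\label{sec_proj}

\subsection{Reduction to Polynomials}

In a fixed neighborhood of $S$, the functions $|x|^2-V_n$ are real parts of uniformly bounded holomorphic functions. By the Bernstein--Walsh theorem these are approximated on a smaller neighborhood, within $n^{-3}$, by polynomials of degree at most $C\log n$. We correct $V_n$ by this error times a cut-off function. The sequence stays regular, and each $\lambda_j(n)$ changes by a factor $1+O(1/n)$. So we may assume that for a small $\delta_0>0$
\[
V_n=|x|^2-2\Re P_n\quad\text{if }\dist(x,S)\le3\delta_0,\qquad \deg P_n\le C\log n ,
\]
with $P_n$ uniformly bounded on this set. On $\C$, the polynomial $P_n$ and its first two derivatives are then bounded by $(C+C|x|)^{C\log n}$.

Let $m_n,\Pi,T$ be as in Definition \ref{def_T} with $P=P_n$, normalized so that
\[
m_n=\mu_n\quad\text{on }\{d\le\delta_0\}.
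\]
Unless stated otherwise, norms in Sections \ref{sec_proj}--\ref{sec_T} refer to $m_n$. We fix a free ultrafilter on the index set. From now on limits and $o$-symbols are taken along it, and we often omit the index $n$. A sequence of functions is called bounded if its norms are bounded.

\subsection{Concentrated Sequences}

\begin{defin}
A sequence $f$ is concentrated if $\|e^{a\sqrt n\,d}f\|\le e^{o(\sqrt n)}$ for some $a\in(0,1]$.
\end{defin}

In this case $\|1_{d>\delta}f\|\le e^{-c_\delta\sqrt n}$ for every $\delta>0$. The product of $f$ with a function bounded by $(n+d)^{C\log n}$ is again concentrated.

\begin{lemma}\label{lem_conc}
If $f$ is symmetric and concentrated, then $\Pi f$ is concentrated. If $G$ is symmetric, entire and concentrated, then $\partial_iG$ and $G/(z_i-z_j)$ are concentrated.
\end{lemma}
\begin{proof}
The first claim is a weighted estimate of the kind found in \cite{BC}. Let $w$ be real, bounded, symmetric and $\sqrt n$-Lipschitz. Put $u=e^w\Pi f$. The operator $\Pi e^{-w}$ is invertible on the range of $\Pi$. So there is an entire $k$ such that $v=e^{-w}k$ satisfies $\Pi v=\Pi u$. By \eqref{eq_dbar} we have $\|u-\Pi u\|\le\frac12\|u\|$, and the same holds for $v$. Hence
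\[
\bigl(\tfrac34-\tfrac14\bigr)\|u\|\|v\|\le|\ip uv|=|\ip fk|=|\ip{e^wf}v| .
\]
So $\|e^w\Pi f\|\le2\|e^wf\|$. Let $w$ increase to $a\sqrt n\,d$.

For the second claim apply \eqref{eq_cauchy} with $W=|x|^2$ to $G\Delta e^{n\sum P(z_k)}$ as a function of $z_i$, and integrate against $e^{2a\sqrt n\,d}$. This weight varies by a bounded factor on discs of radius $3/\sqrt n$. This proves the claim for $G/(z_i-z_j)$, and then by the product rule for $\partial_iG$.
\end{proof}

\subsection{Derivatives Along Vector Fields}

In this subsection $H$ denotes the exponent of the measure in use, which is $m_n$ or $\mu_n$. For $e\in C_c^\infty(\C)$ put
\[
D_e=\frac1n\sum_i\overline{e(z_i)}\,\partial_i,\qquad
\Omega_e=\frac1n\sum_i\bigl(e(z_i)\db_iH-\db e(z_i)\bigr).
\]
Integration by parts gives
\begin{equation}\label{eq_adj}
\ip{D_eu}v=\ip u{\Omega_ev-\overline{D_e\bar v}} .
\end{equation}
For $m_n$ we use this only when $u$ and $v$ are sums of concentrated entire functions and their conjugates. Then all terms are integrable by Lemma \ref{lem_conc}.

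\begin{lemma}\label{lem_mf}
Let $\nu=\mu_n$, or let $\nu=|G|^2m_n$ with $G$ symmetric, entire, bounded and concentrated. For $e\in\mathcal O(S)$ the functions
\[
\tfrac1n\partial_1H,\qquad \partial_1\Omega_e-e(z_1),\qquad \db_1\Omega_e+\overline{\Lambda e(z_1)}
\]
tend to $0$ in $L^2(\nu)$.
\end{lemma}
\begin{proof}
Let $k(x,y)$ be continuous for $x\ne y$, with $|k|\le C/|x-y|$. We claim that
\begin{equation}\label{eq_mf}
\frac1n\sum_{j\ne1}k(z_1,z_j)-\int k(z_1,y)\dd\sigma(y)\to0\quad\text{in }L^2(\nu).
\end{equation}
We have $\nu(d>\delta)\to0$ for all $\delta>0$; for $\mu_n$ this is Proposition \ref{prop_loc} with $F=1$. So \eqref{eq_mf} holds for bounded continuous kernels. It remains to bound a kernel supported in $|x-y|\le\tau$. Its $\sigma$-integral is $O(\tau)$.

Fix $z_1$. In the other variables, the density of $\nu$ is the weighted square of an antisymmetric entire function which vanishes at $z_j=z_1$. The weight is $e^{-nW}$ with $W=V_n$ or $W=|x|^2$. By \eqref{eq_cauchy} and \eqref{eq_pauli}, the conditional one-point density at $y$ is at most $Cn\min\{1,n|y-z_1|^2\}$. The conditional two-point density is at most $Cn^2$. So the sum in \eqref{eq_mf} has squared norm at most $C\tau^2+Cn^{-1}\log n$. This proves \eqref{eq_mf}.

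For small $d$ we have
\[
\Omega_e=\sum_i(e\,\db V_n)(z_i)-\frac1n\sum_{i<j}\frac{e(z_i)-e(z_j)}{\bar z_i-\bar z_j}.
\]
The pair term has this form everywhere, and the one-particle terms in the derivatives are negligible on $\{d>\delta\}$. By \eqref{eq_mf}, each of $\frac1n\partial_1H$, $\partial_1\Omega_e$, $\db_1\Omega_e$ is therefore asymptotic to a continuous function of $x=z_1$. In the interior of $S$ these functions are $\partial(V-U)=0$, $e+e'\db(V-U)=e$ and
\[
e(x)\db^2V(x)+\int\frac{e(x)-e(y)}{(\bar x-\bar y)^2}\dd\sigma(y)=-\overline{\Lambda e(x)} .
\]
Here we used $\db^2V=\db^2U=-\mathrm{p.v.}\int(\bar x-\bar y)^{-2}\dd\sigma(y)$.
\end{proof}

\section{Identity for the Gradient}\label{sec_id}

For distinct points $z_i$ and $\gamma\in\C^n$ we consider all divided differences,
\[
\gamma[z_I]=\sum_{i\in I}\frac{\gamma_i}{\prod_{j\in I\setminus\{i\}}(z_i-z_j)},\qquad
\mathcal D_z(\gamma)=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}n^{-|I|}\,|\gamma[z_I]|^2 .
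\]
The terms with $|I|=1$ add up to $\frac1n|\gamma|^2$. The next proposition shows that $\partial_iTh$ varies regularly with the position of the eigenvalue $z_i$, whatever $h$ is.

\begin{prop}\label{prop_dd}
Let $h$ be symmetric, entire, bounded and concentrated, and let $g=Th$. Then
\[
\int\mathcal D_z(\partial_1g,\dots,\partial_ng)\dd m_n\le C\|h\|^2+o(1),
\]
where $C$ does not depend on $h$.
\end{prop}
\begin{proof}
\emph{1. The identity.} On all complex $n\times n$ matrices consider the measure $\hat m=c_n|E|^2e^{-n\tr MM^*}\dd M$, where $E=e^{n\tr P(M)}$. We use the Schur decomposition \cite[Chapter 6]{HKPV}. For suitable $c_n$, the matrix $M$ is unitarily equivalent to $Z+N$, where $Z=\operatorname{diag}(z)$ is distributed by $m_n$. The matrix $N$ is independent of $Z$ and strictly upper triangular, with independent complex Gaussian entries of variance $1/n$. Matrices of the form $Z+N$ were studied in \cite{DH}.

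Symmetric functions of $z$ lift isometrically to functions of $M$, and entire functions lift to entire functions. The projection onto the entire functions in $L^2(\hat m)$ is $\hat\Pi f=E^{-1}\mathcal B(Ef)$. If $f$ is a lift, then $\hat\Pi f$ is entire and invariant under unitary conjugation. It is then invariant under all conjugations, so it is a lift too. Hence $\hat\Pi f=\Pi f$, and $r=\bar h-g$ satisfies $\hat\Pi r=0$.

Let $a$ index the matrix entries, and put $A_a=\partial_a\tr P(M)$. These are the entries of $P'(M)^{\mathsf T}$. So $|A|\le\sqrt n\,(C+Cd+C\|N\|)^{C\log n}$, and $A_ah,A_ag\in L^2(\hat m)$. Integration by parts against the kernel of $\mathcal B$ gives $\partial_a\mathcal Bu=\mathcal B\partial_au$ whenever $u$ and $\partial_au$ are square integrable. For $u=E\bar h$ this says $\partial_ag+nA_ag=n\hat\Pi(A_a\bar h)$. That is,
\begin{equation}\label{eq_id}
\partial_ag=n\,\hat\Pi(A_ar).
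\end{equation}

\emph{2. Lipschitz approximation of $A$.} Let $\Gamma$ be the curve at distance $2\delta_0$ from $S$. Let $\mathcal G$ be the set of matrices with spectrum inside $\Gamma$ and $\|(x-M)^{-1}\|\le C_1$ for $x\in\Gamma$. We claim that for large $C_1$ and $d(z)\le\delta_0$, the matrix $Z+N$ lies in $\mathcal G$ with probability at least $1-Ce^{-cn}$.

Divide the indices into $K$ consecutive blocks of nearly equal size. Write $N=N'+N''$, where $N'$ is the block diagonal part. With the stated probability, $\|N'\|\le C/\sqrt K$ and $\|N''\|\le C$. Fix $K$ so that $C/\sqrt K\le\delta_0/2$. Then $Q=(x-Z-N')^{-1}$ is block diagonal with norm at most $2/\delta_0$, and $(QN'')^K=0$. So the resolvent $\sum_{j<K}(QN'')^jQ$ is bounded, as claimed.

By Cauchy's formula and the resolvent identity, $A$ is $C$-Lipschitz on $\mathcal G$ in the Hilbert--Schmidt norm, and $|A|\le C\sqrt n$ there. Kirszbraun's theorem, followed by projection onto a ball, gives an extension $A^\sharp$ to all matrices with the same bounds. We have $\|(A-A^\sharp)r\|\le e^{-c\sqrt n}$. On $\{d>\delta_0\}$ this holds because $r$ is concentrated. On $\{d\le\delta_0\}$ it follows from the claim and the Cauchy--Schwarz inequality in $N$.

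Put $Y_a=\hat\Pi(A_a^\sharp r)$. Since $\hat\Pi r=0$ and the $Y_a$ are entire, \eqref{eq_horm} gives
\[
\|Y\|^2=\Bigl\langle r,\sum_a\overline{A^\sharp_a}\,Y_a\Bigr\rangle
\le\frac{\|r\|}{\sqrt n}\Bigl\|\sum_aY_a\,\db\overline{A^\sharp_a}\Bigr\|\le\frac C{\sqrt n}\|r\|\|Y\| .
\]
With \eqref{eq_id} we get $\frac1n\sum_a\|\partial_ag\|^2\le C\|h\|^2+o(1)$.

\emph{3. Integration over $N$.} Let $\gamma$ be a polynomial with $\gamma(z_i)=\partial_ig$. By first order perturbation theory, the differential of $g$ at $M$ is $X\mapsto\tr(\gamma(M)X)$. For triangular matrices \cite[Theorem 4.11]{Hi},
\[
\gamma(Z+N)_{ij}=\sum_{i=i_0<\dots<i_k=j}N_{i_0i_1}\cdots N_{i_{k-1}i_k}\,\gamma[z_{i_0},\dots,z_{i_k}] .
\]
Different products in this sum are orthogonal, and each has second moment $n^{-k}$. So the $N$-average of $\frac1n\sum_a|\partial_ag|^2$ equals $\mathcal D_z(\partial_1g,\dots,\partial_ng)$.
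\end{proof}

\section{Asymptotics of the Friedrichs Operator}\label{sec_T}

\subsection{Limit Spaces}

Let $\mathbf M$ be the ultraproduct of the spaces $L^2_{\rm sym}(\mu_n)$. This is the Hilbert space of bounded sequences modulo those with $\lim\|f_n\|=0$. Let $\mathbf L$ be the closed subspace defined by $\lim\int_{d>\delta}|f_n|^2\dd\mu_n=0$ for all $\delta>0$.

Every $f\in\mathbf L$ has a concentrated representative $\chi_nf_n$. Here $\chi_n=\min\{1,(2-d/\epsilon_n)_+\}$, and $\epsilon_n\ge n^{-1/4}$ tends to $0$ slowly enough. Conversely, a bounded concentrated sequence in $L^2_{\rm sym}(m_n)$ defines an element of $\mathbf L$ of the same norm, by restriction to $\{d\le\delta_0\}$. By Lemma \ref{lem_conc}, $\Pi$ therefore induces an orthogonal projection on $\mathbf L$. The operator $T$ acts on its range $\bH$.

By Proposition \ref{prop_loc}, a sequence $F$ of bounded norm and energy lies in $\mathbf L$. Moreover $\E(\chi_nF_n)\le\E(F_n)+o(1)$. So \eqref{eq_dbar} shows that $1\in\bH$, and hence $T1=1$. For real $F$, \eqref{eq_dbar} and the proof of \eqref{eq_angle} give
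\begin{equation}\label{eq_lower}
\|T\Pi F\|\le\kappa\|\Pi F\|\quad\Longrightarrow\quad\lim\E(F_n)\ge(1-\kappa)\|F\|^2 .
\end{equation}

\subsection{Relation Between $T$ and $\Lambda$}

Let $h\in\bH$ have the entire concentrated representative $h_n$. For $e\in\mathcal O(S)$ let $B_eh$ be the class of $D_eTh_n$. By Proposition \ref{prop_dd} and Lemma \ref{lem_conc} this is well defined, and $\|B_eh\|\le C\|e\|\|h\|$. So $B_e$ is defined by continuity for all $e\in A^2$. Since $\|\db_1D_eTh_n\|\le\frac Cn\|\partial_1Th_n\|\to0$, we have $B_eh\in\bH$.

\begin{lemma}\label{lem_pars}
For every orthonormal basis $(f_k)$ of $A^2$,
\[
\lim\|\partial_1Th_n\|^2=\sum_k\|B_{f_k}h\|^2 .
\]
\end{lemma}
\begin{proof}
The right side is a squared Hilbert--Schmidt norm, so we may take the orthonormal polynomials. The Gram matrix of finitely many of them in $L^2(\rho_z)$ tends to the identity as $d\to0$. Bessel's inequality therefore gives ``$\ge$''. For ``$\le$'' apply Lemma \ref{lem_comp} to $\gamma_i=\partial_iTh_n$ and integrate over $\{d\le\delta\}$. The error is at most $C\epsilon$ by Proposition \ref{prop_dd}. The set $\{d>\delta\}$ does not contribute, by Lemma \ref{lem_conc}.
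\end{proof}

\begin{lemma}\label{lem_int}
$B_eT=TB_{\Lambda e}$ for all $e\in A^2$.
\end{lemma}
\begin{proof}
We may assume $e\in\mathcal O(S)$. Put $f=\Lambda e$. Let $k$ and $G$ be symmetric, entire, bounded and concentrated. Put $h=Tk$, $g=Th$ and $r=\bar h-g$. Then $D_eg=-D_er$ and $D_fh=D_f\bar r$. So \eqref{eq_adj} gives
\[
\ip{\overline{D_fh}-D_eg}G=\ip r{G(\Omega_e+\overline{\Omega_f})-D_fG} .
\]
Since $\Pi r=0$, by \eqref{eq_dbar} the right side is at most
\[
\|r\|\Bigl(\bigl\|G\,(\db_1\Omega_e+\overline{\partial_1\Omega_f})\bigr\|+\frac Cn\|\partial_1G\|\Bigr).
\]
The first term tends to $0$ by Lemma \ref{lem_mf}. Integration by parts gives $\|\partial_1G\|^2=\ip{G\partial_1H}{\partial_1G}$, so the same lemma yields $\|\partial_1G\|=o(n)$. As $G$ was arbitrary, $TB_fk=B_eTk$.
\end{proof}

For $\tau>0$ let $\bH_\tau$ be the spectral subspace of $T^2$ for $[\tau^2,\infty)$. It is zero for $\tau>1$.

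\begin{prop}\label{prop_key}
For every $g\in\bH_\tau$ there are a representative $g_n$ in the form domain and elements $G_k\in\bH_{\tau/\kappa_k}$ such that, in $L^2(\mu_n)$,
\[
\db_1g_n\to0,\qquad \partial_1g_n-\sum_{k:\ \kappa_k\ge\tau}G_k\,e_k(z_1)\to0 .
\]
\end{prop}
\begin{proof}
The operator $T$ maps $\bH_\tau$ onto itself. Write $g=Th$ with $h\in\bH_\tau$, and put $G_k=B_{e_k}h$. Since $h$ is in the range of $T$, Lemma \ref{lem_int} gives $B_eh=0$ for $e\in\ker\Lambda$. It also gives $B_{e_k}T^2=\kappa_k^2T^2B_{e_k}$. So $B_{e_k}$ intertwines the spectral projections of $T^2$ and $\kappa_k^2T^2$. Hence $G_k\in\bH_{\tau/\kappa_k}$, and $G_k=0$ if $\kappa_k<\tau$.

We expand the square and average over the index of the variable. This gives
\[
\lim\Bigl\|\partial_1Th_n-\sum_kG_ke_k(z_1)\Bigr\|^2=\lim\|\partial_1Th_n\|^2-\sum_k\|G_k\|^2 ,
\]
which is zero by Lemma \ref{lem_pars}. Now take $g_n=\min\{1,(2-2d/\delta_0)_+\}\,Th_n$.
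\end{proof}

\section{Spectral Gap}\label{sec_gap}

\subsection{Two Alternatives}

\begin{prop}\label{prop_alt}
If $\dim\bH_\tau=1$ for all $\tau\in(\kappa_1,1]$, then $\lim\lambda_1(n)\ge1-\kappa_1$. Otherwise $\lim\lambda_1(n)=0$.
\end{prop}
\begin{proof}
In the first case $\|Th\|\le\kappa_1\|h\|$ for all $h\perp1$. If $F\perp1$, then $\Pi F\perp1$, and \eqref{eq_lower} applies. In the second case there is a nonzero $g\perp1$ in some $\bH_\tau$ with $\tau>\kappa_1$. The sum in Proposition \ref{prop_key} is then empty, so $\E(g_n)\to0$.
\end{proof}

\begin{remark}\label{rem_local}
Two admissible potentials with the same droplet agree near $S$ up to a constant. So we can use the same $P_n$ for both. The measures $m_n$ are then proportional, and the same alternative holds for both.
\end{remark}

\subsection{Deformation to the Pure Gaussian Potential}

\begin{lemma}\label{lem_path}
For every $S$ there are admissible potentials $V^s$, $0\le s\le1$, with droplets $S^s$, such that $S^0$ is the unit disc, $S^1=S$ and $\kappa_1(S^s)\le\kappa_1(S)$. Whenever $s_n\to s$, the sequence $V^{s_n}$ is regular with limit $V^s$.
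\end{lemma}
\begin{proof}
The exterior conformal map $f$ of $S$ is univalent in $|w|>r_0$ for some $r_0<1$. Put $f_s(w)=c_s\,sf(w/s)$, defined by continuity at $s=0$. Choose $c_s>0$ so that the complement $S^s$ of $f_s(\{|w|>1\})$ has area $\pi$. The Grunsky coefficient with indices $j,k$ is multiplied by $s^{j+k}$. So $\kappa_1(S^s)\le\kappa_1(S)$ by Proposition \ref{prop_fred}.

In the coordinate $x=f_s(w)$, define the real function $\zeta$ near $|w|=1$ by $\partial\zeta=\bar x-\overline{f_s(1/\bar w)}$ and $\zeta=0$ on $|w|=1$. Then $\partial\db\zeta=1$, and $\nabla\zeta=0$ on $\partial S^s$. By compactness there is $\epsilon>0$, independent of $s$, such that $\zeta$ has positive derivative in $|w|$ for $1<|w|\le1+2\epsilon$.

If $\zeta\le\zeta'$ have positive derivative in some coordinate, and $0\le\chi\le1$ is a nonincreasing function of it, then $\chi\zeta+(1-\chi)\zeta'$ has positive derivative too. Let $U^s$ be the function $U$ for $S^s$. With fixed smooth cut-offs we first join $\zeta$ to $C_2|w|^2$ in $1+\epsilon\le|w|\le1+2\epsilon$. We then join the result to $C_3|x|^2-U^s$ in a large annulus in $x$. The constants $C_2,C_3$ are large and independent of $s$. Put $\zeta=0$ on $S^s$ and $V^s=U^s+\zeta$.

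Near $S^s$ we have $\partial\db V^s=1$ in the sense of distributions, so $V^s$ is smooth and admissible. It equals $C_3|x|^2$ outside a fixed disc. It depends continuously on $s$ in $C^2$: away from $S^s$ by construction, and near $S^s$ because the differences are harmonic and uniformly small.
\end{proof}

\begin{theorem}\label{th_gap}
For every admissible potential, $\liminf_{n\to\infty}\lambda_1(n)\ge1-\kappa_1$.
\end{theorem}
\begin{proof}
Suppose not. Since the ultrafilter in Proposition \ref{prop_alt} is arbitrary, $\lambda_1(n)\to0$ along a subsequence. Let $\lambda_1(n,s)$ be the gap for $V^s$. By Remark \ref{rem_local}, $\lambda_1(n,1)\to0$ along this subsequence. For $s=0$ we can take $P_n$ constant, so $\liminf\lambda_1(n,0)\ge1$ by Propositions \ref{prop_gin} and \ref{prop_alt}.

For fixed $n$ the gap is continuous in $s$, because $\sup|V^s-V^{s'}|\to0$ as $s'\to s$. So there are $s_n$ with $\lambda_1(n,s_n)=\frac12(1-\kappa_1(S))$. Along a further subsequence $s_n\to s$, and $V^{s_n}$ is regular. Its gap neither tends to $0$ nor has a limit of at least $1-\kappa_1(S^s)$. This contradicts Proposition \ref{prop_alt}.
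\end{proof}

\section{The Spectrum Below One}\label{sec_spec}

We now fix an admissible $V$ and let $V_n$ be its correction from Section \ref{sec_proj}. Norms refer to $\mu_n$. The resolvents $(1+L)^{-1}$ induce a self-adjoint contraction $\mathcal R$ on $\mathbf M$.

\subsection{Boundary Modes}

Choose $E_k\in\mathcal O(S)$ with $\partial E_k=e_k$. Let $p_k=x_k+iy_k$ be $\sum_iE_k(z_i)$ minus its mean. By Theorem \ref{th_gap}, $p_k$ is bounded in $L^2$. We have $Lp_k=\Omega_{e_k}+\overline{\Omega_{\partial\bar E_k}}$, where $\partial\bar E_k=0$ near $S$.

Each $\Omega_e$ has mean zero. It is a bounded function of finite energy, $C^1$ outside the sets $z_i=z_j$. These sets have zero capacity, so $\Omega_e$ is in the form domain. Lemma \ref{lem_mf} and the Poincar\'e inequality of Theorem \ref{th_gap} now give
\begin{equation}\label{eq_Lp}
Lp_k=\Omega_{e_k}+o(1)=p_k-\kappa_k\bar p_k+o(1)\quad\text{in }L^2 .
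\end{equation}
The Gram matrix of finitely many of the vectors $\nabla x_k/\sqrt n$, $\nabla y_k/\sqrt n$ is bounded and tends to the identity in probability. Let $\Phi$ be a smooth function of finitely many variables, bounded together with two derivatives. The chain rule gives $L\Phi(p)=(\mathcal L\Phi)(p)+o(1)$ in $L^2$, where
\[
\mathcal L=\sum_k\Bigl(-\tfrac12\partial_{x_k}^2+(1-\kappa_k)x_k\partial_{x_k}-\tfrac12\partial_{y_k}^2+(1+\kappa_k)y_k\partial_{y_k}\Bigr).
\]

Take expectations with $\Phi$ a plane wave. This gives a first order equation for the limiting characteristic function of $p$. Its only solution with value $1$ at the origin is that of the invariant Gaussian measure $\mathcal N$ of $\mathcal L$, in agreement with \cite{AHM2}. So $\Phi\mapsto\Phi(p)$ extends to an isometry from $L^2(\mathcal N)$ onto a subspace $\bG\subset\mathbf M$. This subspace contains $1$ and is closed under conjugation.

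Smooth compactly supported functions of finitely many variables form a core for $\mathcal L$. Hence $\bG$ reduces $\mathcal R$, and $\mathcal R|_{\bG}$ is unitarily equivalent to $(1+\mathcal L)^{-1}$.

\subsection{Completeness of the Boundary Modes}

\begin{prop}\label{prop_compl}
On $\bG^\perp$ we have $\|\mathcal R\|\le\frac12$.
\end{prop}
\begin{proof}
We first show that $\bH_\tau\subset\bG$ for all $\tau>0$. This is trivial for $\tau>1$. Since $\kappa_1<1$, we may assume by induction that it holds for all $\tau/\kappa_k$. Let $g\in\bH_\tau$. The elements $G_k$ of Proposition \ref{prop_key} then lie in $\bG$.

Let $u\perp\bG$, represented by functions of mean zero, and put $v_n=L^{-1}u_n$. By Theorem \ref{th_gap}, $v$ has bounded norm and energy, and it is a continuous function of $\mathcal R$ applied to $u$. So $v\perp\bG$. For compactly supported $\Phi$, \eqref{eq_adj} and \eqref{eq_Lp} give
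\[
\ip{D_{e_k}v}{\Phi(p)}=\Bigl\langle v,\ (p_k-\kappa_k\bar p_k)\Phi(p)-\frac{\partial\Phi}{\partial\bar p_k}(p)\Bigr\rangle=0 .
\]
Thus $D_{e_k}v\perp\bG$. By Proposition \ref{prop_key},
\[
\ip gu=\lim\E(g_n,v_n)=\sum_k\ip{G_k}{D_{e_k}v}=0 .
\]
So $g\in\bG$, and the induction is complete. It follows that $T\bH\subset\bG$.

Now let $u\perp\bG$ be real and $F_n=(1+L)^{-1}u_n$. Then $F$ is real, has bounded energy, and is orthogonal to $\bG$. For all $h\in\bH$ we get $\ip{T\Pi F}h=\ip{Th}F=0$. So \eqref{eq_lower} holds with $\kappa=0$, and
\[
\ip uF=\|F\|^2+\lim\E(F_n)\ge2\|F\|^2 .\qedhere
\]
\end{proof}

\subsection{Limit of the Spectrum}

\begin{theorem}\label{th_main}
Let $V$ be an admissible potential with droplet $S$, and let $1/\kappa_k$ be the Fredholm eigenvalues of $\partial S$. Let $0=\omega_0<\omega_1\le\omega_2\le\dots$ be those numbers
\[
\sum_k\alpha_k(1-\kappa_k),\qquad\alpha_k\in\mathbb N_0,
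\]
which are smaller than $1$, listed once for each sequence $(\alpha_k)$. If the list is finite, continue it by $1$. Then for every $j$
\[
\lim_{n\to\infty}\min\{\lambda_j(n),1\}=\omega_j .
\]
Moreover $\lambda_1(n)\to1-\kappa_1$. Thus, uniformly for symmetric $F$ in the form domain,
\[
\operatorname{Var}_{\mu_n}F\le\frac{1+o(1)}{2n(1-\kappa_1)}\int|\nabla F|^2\dd\mu_n ,
\]
and the constant is asymptotically optimal.
\end{theorem}
\begin{proof}
Products of Hermite polynomials diagonalize $\mathcal L$. The eigenvalues are $\sum\alpha_k(1-\kappa_k)+\sum\beta_k(1+\kappa_k)$, and those below $1$ have all $\beta_k=0$. By Proposition \ref{prop_compl}, the spectrum of $\mathcal R$ above $\frac12$ consists of the numbers $(1+\omega_j)^{-1}$ with $\omega_j<1$, with multiplicities.

The subspaces of $\mathbf M$ of dimension $j+1$ are exactly the ultraproducts of subspaces of dimension $j+1$. So the $j$-th max-min value of $\mathcal R$ is $\lim(1+\lambda_j(n))^{-1}$. This proves the first claim along every free ultrafilter, and hence as an ordinary limit.

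It remains to see that $\limsup\lambda_1(n)\le1$. For $F=\sum z_i$ we have $\E(F)=1$ and $LF=\sum\db V(z_i)$. Therefore
\[
\lambda_1(n)\le\|LF\|^2=\E(LF,F)=\int\partial\db V(z_1)\dd\mu_n\to1 .\qedhere
\]
\end{proof}

\begin{remark}
For $V=|x|^2-\Re(tx^2)$ the exterior map is a multiple of $w+\bar t/w$, so $\kappa_k=|t|^k$. The limiting rates below $1$ are $\sum\alpha_k(1-|t|^k)$. Divided by $1-|t|$, these tend to $\sum k\alpha_k$ as $|t|\to1$. This is the spectrum of Dyson's Hermitian diffusion on symmetric functions, see \cite{CL}.
\end{remark}

\appendix
\section{An Estimate for Divided Differences}

\begin{lemma}\label{lem_comp}
Let $(f_k)$ be the orthonormal polynomials in $A^2$. For every $\epsilon>0$ there are $J$ and $\delta>0$ with the following property. If the $z_i$ are distinct and $d(z)\le\delta$, then for all $\gamma\in\C^n$
\[
\frac1n\sum_i|\gamma_i|^2\le\sum_{k\le J}\Bigl|\frac1n\sum_i\gamma_i\overline{f_k(z_i)}\Bigr|^2+\epsilon\,\mathcal D_z(\gamma).
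\]
\end{lemma}
\begin{proof}
Otherwise there are counterexamples with $d(z)\to0$, $J\to\infty$ and $\mathcal D_z(\gamma)=1$. Then $\frac1n|\gamma|^2\le1$. Along a subsequence we have weak limits
\[
\frac1n\sum\gamma_i\delta_{z_i}\to u\,\sigma,\qquad \frac1n\sum|\gamma_i|^2\delta_{z_i}\to|u|^2\sigma+\theta ,
\]
where $u\in L^2(\sigma)$ and $\theta\ge0$ is a measure on $S$. We show that $\theta=0$ and $u\in A^2$. Then $\frac1n|\gamma|^2\to\sum_k|\ip u{f_k}|^2$, which is a contradiction.

\emph{1. $\theta=0$.} Put $K_\tau(x,y)=\max\{|x-y|,\tau\}^{-2}$. The terms with $|I|=2$ give $\frac1{2n^2}\sum_{i,j}K_\tau(z_i,z_j)|\gamma_i-\gamma_j|^2\le1$. In the limit,
\[
\frac12\iint K_\tau|u(x)-u(y)|^2\dd\sigma\dd\sigma+\iint K_\tau\dd\theta\dd\sigma\le1 .
\]
As $\tau\to0$, the integral $\int K_\tau(x,y)\dd\sigma(y)$ tends to infinity uniformly on $S$. So $\theta=0$.

\emph{2. $u$ is holomorphic.} Multiply a squared divided difference by a continuous cut-off which vanishes near the diagonals. The result is a quadratic form in the values, with continuous coefficients. Since $\theta=0$, we can pass to the limit and then remove the cut-offs. This gives
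\begin{equation}\label{eq_sum}
\sum_{k\ge1}\frac1{k!}\int|u[x_1,\dots,x_k]|^2\dd\sigma^{\otimes k}\le1 .
\end{equation}
Let $\phi$ be Lipschitz with compact support in the interior of $S$. Then $\phi(x)=\int\db\phi(y)(x-y)^{-1}\dd\sigma(y)$, and therefore
\begin{equation}\label{eq_exp}
\sum_{k\ge1}\frac1{k!}\int u[x_1,\dots,x_k]\prod_j\db\phi(x_j)\dd\sigma^{\otimes k}
=\sum_{k\ge1}\int\frac{u\,\phi^{k-1}\db\phi}{(k-1)!}\dd\sigma=\int u\,\db e^\phi\dd\sigma .
\end{equation}
We use the truncated logarithms of J.~Moser \cite{Mo},
\[
\phi_a(x)=\Bigl(\log\frac{R^2}{\max\{|x-a|,\tau\}^2}\Bigr)_+,\qquad \tau<R .
\]
Let $\beta\in C_c^\infty$ be supported in a disc of diameter $R$ whose closed $R$-neighborhood lies in the interior of $S$. Integrate \eqref{eq_exp} for $\phi_a$ against $\beta(a)\dd A(a)$. By \eqref{eq_sum} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_moser}
\Bigl|\int u\,\bigl(\db\beta*(e^{\phi_0}-1)\bigr)\dd\sigma\Bigr|^2
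\le\iint\beta(a)\overline{\beta(b)}\bigl(e^{\ip{\db\phi_a}{\db\phi_b}}-1\bigr)\dd A(a)\dd A(b).
\end{equation}
The exponent is the mean of $\phi_a$ over $|x-b|=\tau$ minus its mean over $|x-b|=R$. So it is real and at most $\log(4R^2K_\tau(a,b))$. The right side of \eqref{eq_moser} is therefore $O(\log\frac1\tau)$.

On the left, $e^{\phi_0}-1\ge0$ has mass $R^2\log(R^2/\tau^2)$. Divided by this mass it is an approximate identity as $\tau\to0$. We divide \eqref{eq_moser} by the square of the mass and let $\tau\to0$. This gives $\int u\,\db\beta\dd\sigma=0$. By Weyl's lemma $u\in A^2$.
\end{proof}

\end{document}
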